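# Bounded Random Bases that Exhaust a Reproducing Kernel Hilbert Space

Claude

*Autonomous unpublished manuscript*

***Abstract*— The approximation bounds of Rahimi and Recht for random bases hold on a class $\mathscr F$ of mixtures with bounded density, which is dense in the Reproducing Kernel Hilbert Space $\mathscr H$ of the basis. We ask whether a kernel has a bounded basis for which $\mathscr F$ is all of $\mathscr H$. For the Gaussian and Laplacian kernels on bounded sets we construct one, with a bound independent of the dimension and with the two norms agreeing to within any factor above the optimal $\sqrt{\pi/2}$. In contrast, the best basis of ridge functions captures the Gaussian space on the unit ball of $\mathbb R^d$ only at a cost of $e^{\Theta(\sqrt d)}$, and the kernel of decision stumps costs $\Theta(\sqrt d)$ under its best basis. Among dot product kernels with log-concave coefficients, we determine exactly which admit dimension-free bases.**

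## I. Introduction

Random bases are used as a substitute for kernel machines, but the original guarantees for the two methods concern different functions. A kernel machine searches a Reproducing Kernel Hilbert Space (RKHS) $\mathscr H$. Rahimi and Recht [1] proved their bounds for a smaller class $\mathscr F$: mixtures of bounded basis functions whose mixing density is bounded relative to the sampling distribution. They related the two classes by showing that $\mathscr F$ is dense in $\mathscr H$. Density gives no control of the norm that appears in their bounds, and for random Fourier bases that norm is infinite on some members of $\mathscr H$.

The space $\mathscr H$ depends only on the kernel, whereas $\mathscr F$ depends on which of the kernel's many bases is used. We therefore ask whether the basis can be changed, keeping the kernel, so that $\mathscr F=\mathscr H$. In a fixed dimension this is easy for smooth kernels: put random signs in front of an absolutely convergent orthonormal expansion and apply Khintchine's inequality. But the resulting basis functions grow with the dimension, and the appeal of the bounds in [1] is that the dimension does not enter them.

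We show that the Gaussian and Laplacian kernels have bases with $\mathscr F=\mathscr H$ and dimension-free constants. We also show that ridge functions cannot provide such a basis, and that the conclusion fails both for the kernel of decision stumps and for kernels much smoother than the Gaussian.

## II. Related Work

The class $\mathscr F$ is the smallest in a chain of spaces obtained by measuring the mixing density in $L_q$, and $q=2$ gives $\mathscr H$. Chen, Long and Wu study approximation and learning along this chain by duality [2]. He and Tian compare its members with Sobolev spaces for powers of the ReLU [3]. These works take the basis as given.

We impose three requirements: a prescribed kernel, bounded basis functions, and $\mathscr H\subset\mathscr F$. Any two can be met by classical means. Fourier bases meet the first two [4]. Sample paths of a Gaussian process meet the first and third, but for the Gaussian kernel on the unit ball their supremum is of order $\sqrt d$. Grothendieck's theorem meets the last two: for any normalized kernel on a finite set, it supplies a $\pm1$-valued basis whose class $\mathscr F$ contains $\mathscr H$ with a universal constant [5]. It does not preserve the kernel. Even the first two requirements can conflict, since a normalized kernel on $n$ points may force basis functions of size $\sqrt{\log n}$ [6], [7]. We know of no earlier construction that meets all three for the Gaussian kernel independently of the dimension.

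Our construction treats the Maclaurin series of the kernel one degree at a time, as Kar and Karnick do [8]. Polynomial dependence on the degree was achieved for tensor sketches by Ahle et al. [9], and complex weights were used to reduce variance in [10]. These constructions are not uniformly bounded on the Euclidean ball as $d$ grows. The new ingredient is a cutoff that makes each degree bounded and perturbs the covariance so little that the perturbation can be cancelled exactly. For rough kernels, a variant of Krivine's rounding [11] suffices.

The equality $\mathscr F=\mathscr H$ also bears on the number of basis functions needed. Bach showed that the effective dimension, times a logarithm, suffices when the sampling distribution is adapted to the data [12]. Unadapted Fourier bases can need many more to approximate a kernel matrix spectrally [13]. When $\mathscr F=\mathscr H$, an argument of small-ball type [14] removes both the adaptation and the logarithm.

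## III. Bases for Which $\mathscr F=\mathscr H$

A *basis* on $X$ is a jointly measurable function $\phi:X\times\Theta\to\mathbb R$ together with a probability distribution $p$ on $\Theta$. Its *kernel* is $\mathbb E\,\phi(x;\theta)\phi(y;\theta)$ and its *height* is $M=\sup|\phi|$. The class $\mathscr F$ consists of the functions

$$f(x)=\mathbb E\,a(\theta)\phi(x;\theta),\qquad a\in L_\infty(p),$$

and $\|f\|_p$ is the least $\|a\|_\infty$ among such representations. We set $\|f\|_p=\infty$ outside $\mathscr F$.

If $\mathscr H$ is the RKHS of the kernel of the basis, then $\|f\|_{\mathscr H}\le\|f\|_p$ [1]. We measure the gap in the other direction by

$$\kappa=\sup_{0\ne f\in\mathscr H}\|f\|_p/\|f\|_{\mathscr H}.$$

The product $M\kappa$ is the price of applying [1] to the whole RKHS. By Theorem 3.1 there, $K$ samples approximate a given $f\in\mathscr H$ in $L_2$, with probability $1-\delta$, to within

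$$M\kappa\|f\|_{\mathscr H}\,\frac{1+\sqrt{2\log(1/\delta)}}{\sqrt K}.$$

For a finitely supported signed measure $\nu$ and a kernel $k$, write $\phi(\nu)=\int\phi(x;\theta)\,\nu(dx)$ and $\|\nu\|_k^2=\iint k\,d\nu\,d\nu$. The following standard duality turns our question into a comparison of moments.

*Proposition 3.1:* Let $k$ be a kernel with RKHS $\mathscr H$, and let $\phi$ be any bounded basis. Then $\|f\|_p\le\Gamma\|f\|_{\mathscr H}$ for all $f\in\mathscr H$ if and only if

$$\|\nu\|_k\le\Gamma\,\mathbb E|\phi(\nu)|\quad\text{for all }\nu. \tag{1}$$

Indeed, under (1) the functional $\phi(\nu)\mapsto\int f\,d\nu$ is well defined on a subspace of $L_1(p)$ and has norm at most $\Gamma\|f\|_{\mathscr H}$. A Hahn–Banach extension gives $a$. Conversely, $f=\int k(\cdot,x)\,\nu(dx)$ satisfies $\|f\|_{\mathscr H}=\|\nu\|_k$ and $\|\nu\|_k^2=\int f\,d\nu\le\|f\|_p\,\mathbb E|\phi(\nu)|$.

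We can now state the main result. Throughout, $C$ denotes a universal constant.

*Theorem 3.2:* Let $\iota$ be a continuous map from $X$ into the ball of radius $R\ge1$ in a separable Hilbert space, and let

$$k(x,y)=\exp\left(-\tfrac12\|\iota(x)-\iota(y)\|^2\right).$$

For every $\varepsilon\in(0,1)$ there is a basis with kernel exactly $k$ and height at most $CR^{12}/\varepsilon$ for which $\mathscr F=\mathscr H$ and

$$\|f\|_{\mathscr H}\le\|f\|_p\le\left(\sqrt{\pi/2}+\varepsilon\right)\|f\|_{\mathscr H}. \tag{2}$$

The constant $\sqrt{\pi/2}$ cannot be lowered when $\mathscr H$ is infinite dimensional. To see this, take orthonormal $g_1,\dots,g_n$ of the form $\phi(\nu)$ and a standard Gaussian vector $\xi\in\mathbb R^n$. Applying (1) to $\sum_j\xi_jg_j$ and averaging over $\xi$ gives $\mathbb E\|\xi\|\le\kappa\sqrt{2n/\pi}$. Now let $n\to\infty$.

The proof is in the Appendix. The basis function is a sum of independent blocks, one for each degree $m$. A block projects the input randomly to a number of dimensions polynomial in $m$, evaluates a random homogeneous polynomial there, and multiplies by a radial cutoff. The projection retains enough dimensions for linear functionals of the block to be nearly Gaussian, yet few enough for the polynomial to have a small supremum on the sphere. The cutoff is band-limited, so the variance it leaks into degree $m+j$ decays like $1/j!$. The Gaussian kernel has just enough variance in high degrees to absorb this leak.

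We have not optimized the exponent 12, and we do not know whether any growth in $R$ is necessary. The basis functions are infinite series, and we make no claim that they are cheap to evaluate. They are, however, economical in number, for every data distribution.

*Corollary 3.3:* Consider a bounded basis with $\kappa<\infty$. Let $\mu$ be any probability measure on $X$, let $T$ be the integral operator of the kernel on $L_2(\mu)$, and put $d_\lambda=\operatorname{tr}T(T+\lambda)^{-1}$ for $\lambda>0$. If $K\ge16\kappa^2d_\lambda/\delta^2$, then with probability at least $1-\delta$ over $\theta_1,\dots,\theta_K$ drawn iid from $p$, every $f$ with $\|f\|_{\mathscr H}\le1$ has weights $|c_j|\le2\kappa/K$ such that

$$\Big\|f-\sum_{j=1}^Kc_j\phi(\cdot;\theta_j)\Big\|_{L_2(\mu)}\le\sqrt\lambda .$$

Rough kernels leave much more room for leaked variance. For them it is enough to pass a Gaussian process through a sine.

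*Proposition 3.4:* Let $k$ be a continuous kernel on $X\subset\mathbb R^d$ with $k(x,x)=1$. Suppose that $Ak-k^3$ is positive semidefinite, where the cube is pointwise. Then for every $\varepsilon\in(0,1)$ there is a basis with kernel $k$ and height at most $CA^{1/4}\varepsilon^{-1/2}$ that satisfies (2).

## IV. Limits on the Basis and on the Kernel

The uniform approximation theorem of [1] concerns ridge functions. Call a basis a *ridge basis* if $\phi(x;\theta)=\sigma_\theta(u_\theta'x)$, where $u_\theta$ is a unit vector depending measurably on $\theta$ and $|\sigma_\theta|\le1$. The profiles and the distribution $p$ are arbitrary. Such bases fall far short of Theorem 3.2, even when no condition is placed on their kernel.

*Theorem 4.1:* Let $d\ge10$ and $0<R\le\sqrt d$. Let $X$ be the ball of radius $R$ in $\mathbb R^d$, and let $\mathscr H$ be the RKHS of $\exp(-\|x-y\|_2^2/2)$ on $X$. Then

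$$\tfrac14e^{R\sqrt d/30}\le\inf_{\text{ridge bases}}\ \sup_{\|f\|_{\mathscr H}\le1}\|f\|_p\le e^{8R\sqrt d}. \tag{3}$$

The rate $1/j!$ in our construction is also a real barrier. Within a natural family of kernels, it is the exact threshold for the existence of any dimension-free bounded basis.

*Theorem 4.2:* Let $(a_m)_{m\ge0}$ be a positive log-concave sequence with sum 1, and let $k(x,y)=\sum_ma_m(x'y)^m$ on the unit sphere of $\mathbb R^d$. The following are equivalent.

1) In every dimension $k$ has a basis, with height bounded independently of $d$.
2) For every $\varepsilon\in(0,1)$, it has such bases that also satisfy (2).
3) There is $c>0$ with $a_m\ge(c/m)^m$ for all $m\ge1$.

For example, when $a_m\propto(m!)^{-s}$ with $s>0$, the conditions hold exactly for $s\le1$. The endpoint $s=1$ is the Gaussian kernel. Within this family, any kernel that has dimension-free bounded bases has ones with $\mathscr F=\mathscr H$.

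## V. Examples

We apply these results to the three kernels treated in [1] and to one more. Figure 1 collects the conclusions.

| Usual basis | $k(x,y)$ | Domain | Best $M\kappa$ among bases with kernel $k$ |
|---|---|---|---|
| Fourier | $\exp(-\gamma\Vert x-y\Vert_2^2)$ | $\ell_2$ diameter $D$ | $O((1+\gamma D^2)^6)$ |
| Stumps | $1-\Vert x-y\Vert_1/d$ | $[-1,1]^d$ | $\Theta(\sqrt d)$ |
| Bins | $\exp(-\gamma\Vert x-y\Vert_1)$ | $\ell_1$ diameter $D$ | $O((1+\gamma D)^6)$ |
| Fourier | $\exp(-\gamma\Vert x-y\Vert_2)$ | $\mathbb R^d$ | $O(1)$ |

Fig. 1. The cost of making $\mathscr F$ equal to $\mathscr H$. All implied constants are universal.

*a) The Gaussian Kernel:* Theorem 3.2 applies with $\iota(x)=\sqrt{2\gamma}\,(x-x_0)$ for any $x_0\in X$. The Fourier basis $\sqrt2\cos(\omega'x+b)$ has $\mathscr F\ne\mathscr H$ on every ball. Indeed, for even $m$, rescaled $m$th differences at the center of a ball around the origin converge in $L_2(p)$ to a multiple of $\omega_1^m\cos b$. The ratio of the $L_2$ and $L_1$ norms of this variable is unbounded in $m$, so (1) fails.

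*b) The Stump Kernel:* A uniformly random coordinate and threshold on $[-1,1]^d$ give the kernel $1-\|x-y\|_1/d$. On the vertices of the cube it equals $x'y/d$. For any basis with this kernel, the Walsh coefficients of degree other than one therefore vanish almost surely. So $\phi(x)=\sum_i\xi_ix_i$ on the vertices, with $\mathbb E\xi_i^2=1/d$. By (1),

$$M\ge\sum_i\mathbb E|\xi_i|\ge\sqrt d/\kappa .$$

This order is attained. For $d=1$ the kernel is a triangle wave in $x-y$, with Fourier coefficients proportional to $j^{-2}$ at odd $j$ and zero otherwise. Its cube has coefficients $O(j^{-2})$, also supported on odd $j$, so Proposition 3.4 applies. Add independent copies over the coordinates and divide by $\sqrt d$. The result is again a Gaussian field plus a remainder of small covariance, so the last step in the proof of Proposition 3.4 bounds $\kappa$.

*c) The Laplacian Kernels:* Fix $x_0\in X$, and map $x$ to the element of $L_2(\mathbb R)^d$ whose $i$th component is $\sqrt{2\gamma}\,(\mathbf 1_{s\le x_i}-\mathbf 1_{s\le x_{0,i}})$. Then $\frac12\|\iota(x)-\iota(y)\|^2=\gamma\|x-y\|_1$, so Theorem 3.2 covers the kernel of random bins.

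The Euclidean version has spectral density $c_d\,\gamma(\gamma^2+\|\omega\|^2)^{-(d+1)/2}$. Cubing the kernel replaces $\gamma$ by $3\gamma$, which multiplies this density by at most 3. Proposition 3.4 thus applies with $A=3$ on all of $\mathbb R^d$.

## Appendix

We write $(r)_m=r(r+1)\cdots(r+m-1)$. A standard complex Gaussian has $\mathbb E|\xi|^2=1$. Besides Wick's formula and Gaussian concentration, we use the following classical facts.

- *Mehler's formula* [15]. If $\zeta,\zeta'$ are standard Gaussian vectors with correlation $t$, then $\mathbb E\,\Phi(\zeta)\overline{\Psi(\zeta')}=\sum_jt^j\langle\Phi_j,\Psi_j\rangle$, where $\Phi_j$ is the Hermite component of degree $j$.
- *Polar form of Hermite polynomials* [16]. Let $P$ be a harmonic homogeneous polynomial of degree $m$ on $\mathbb C^r=\mathbb R^{2r}$. Let $\ell_i$ be the $i$th orthonormal Laguerre polynomial for the Gamma$(r+m)$ law. Then $P(z)\ell_i(\|z\|^2)$ is a Hermite component of degree $m+2i$.
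- *Bernstein's inequality.* A polynomial of degree $m$ on a unit sphere is Lipschitz in geodesic distance, with constant $m$ times its supremum.

*a) A Bounded Block of One Degree:* The following lemma is the main step.

*Lemma A.1:* Let $m\ge0$ be an integer, $\Lambda\ge1$ and $0<\eta\le1$. There are centered, jointly measurable real random fields $Z,Y$ on the unit ball of $\ell_2$ with the following properties, where $t=\langle x,y\rangle$.

1) The fields $Y$, $Z$ and $Z-Y$ have the respective covariances
$$t^m,\qquad t^m+\sum_{i\ge1}e_it^{m+2i},\qquad\sum_{i\ge0}e_it^{m+2i}.$$
Here $0\le e_0\le\eta$ and $0\le e_i\le\eta^i/(2i)!$ for $i\ge1$. If $m=0$, then $e_i=0$ for $i\ge1$.

2) Conditionally on a random element $W$, the field $Y$ is centered Gaussian. For every $\nu$, the conditional variance $V$ of $Y(\nu)$ satisfies $\mathbb EV^2\le(1+\eta)(\mathbb EV)^2$.

3) For every $x$ and every outcome,
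$$|Z(x)|\le C(m+1)^{7/2}\Lambda^2\eta^{-1/2}\min\left(1,\|x\|^2+1/\Lambda\right)^{m/2}.$$

*Proof:* For $m=0$, let $Y$ be a standard normal constant, and let $Z$ be $Y\mathbf 1\{|Y|\le3\eta^{-1/2}\}$ rescaled to unit variance. For $m\ge1$ put

$$\tau^2=12m^3\Lambda^2,\qquad r=\lceil8\tau^4/\eta\rceil,\qquad n=r+m.$$

We construct complex fields whose joint law is invariant under multiplication by a unimodular constant. Taking $\sqrt2$ times their real parts then preserves all covariances and conditional variances.

*Step 1: the polynomial.* On $\mathbb C^r$ let

$$Q(z)=\sum_{i_1,\dots,i_m}\xi_{i_1\dots i_m}z_{i_1}\cdots z_{i_m},\qquad P=Q/\sqrt{(r)_m},$$

with iid standard complex Gaussian coefficients. The polynomial $P$ is holomorphic, hence harmonic. Let $\mathcal A$ be the event that $|Q|^2\le24rm$ on the unit sphere.

The sphere has a geodesic $1/(2m)$-net with at most $(9m)^{2r}$ points. By Bernstein's inequality, $\sup|Q|$ is at most twice the maximum over the net. At each point $|Q|^2$ is a standard exponential variable. This familiar net argument [17] gives

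$$\Pr[\mathcal A^c]\le(9m)^{2r}e^{-6rm}\le e^{-r}.$$

The event $\mathcal A$ and the law of $P$ are unitarily invariant, and the unitary group acts irreducibly on homogeneous holomorphic polynomials of degree $m$. By Schur's lemma there is a scalar $q$ with

$$\mathbb E\,\mathbf 1_{\mathcal A}P(z)\overline{P(z')}=q\,\mathbb E\,P(z)\overline{P(z')}=q\,\langle z,z'\rangle^m/(r)_m. \tag{4}$$

By the Cauchy–Schwarz inequality, $1-q\le(2e^{-r})^{1/2}\le\eta/2$.

*Step 2: the cutoff.* Let

$$S(y)=\left(\frac{\sin sy}{sy}\right)^{2m},\qquad s=\Lambda\sqrt{3m}.$$

Put $h(y)=S(y-1)+S(y+1)$ and $g(v)=h(\sqrt{v/n})$. We have the elementary inequalities $(\sin w/w)^2\le(1+w^2/3)^{-1}$ and $1+|w|\le(1+\frac1{4m})(1+mw^2)$. Together they give

$$0\le h(y)\le3(1+\Lambda|y-1|)^{-m}\qquad(y\ge0). \tag{5}$$

The function $S$ is the characteristic function of a symmetric probability measure on $[-\tau,\tau]$. Hence $h(y)$ is an average of functions $2\cos(b)\cos(by)$ with $|b|\le\tau$. Comparing power series shows that for $i\ge1$,

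$$\frac{d^i}{dv^i}\cos\sqrt v=(-1)^i\frac{i!}{(2i)!}\,\mathbb E\cos(U\sqrt v),$$

where $U$ has density proportional to $(1-u^2)^{i-1}$ on $[-1,1]$. Therefore

$$|g^{(i)}(v)|\le2(\tau^2/n)^i\,i!/(2i)!\qquad(v\ge0).$$

Expand $g=\sum_ic_i\ell_i$ under the Gamma$(n)$ law. Rodrigues' formula and $i$ integrations by parts give

$$c_i^2=\frac{(n)_i}{i!}\left(\mathbb E_{\mathrm{Gamma}(n+i)}\,g^{(i)}\right)^2\le\frac4{(2i)!}\left(\frac{\tau^4}{2n}\right)^i.$$

Here we used $(n)_i\le n^ii!$ and $(i!)^2\le2^{-i}(2i)!$.

If $ny^2$ is Gamma$(n)$ distributed, then $\mathbb E(y-1)^2\le\mathbb E(y^2-1)^2=1/n$. Since $h(y)\ge1-\tau^2(y-1)^2/2$, we get $c_0\ge1/2$. Thus for $i\ge1$,

$$e_i:=c_i^2/c_0^2\le(8\tau^4/n)^i/(2i)!\le\eta^i/(2i)!.$$

*Step 3: the covariances.* Let $Wx=\sum_jx_jW_j$, where the $W_j$ are independent standard Gaussian vectors in $\mathbb C^r$, independent of $P$. Set $Wx=0$ where the series diverges, which for each $x$ has probability zero. With a further independent standard Gaussian vector $G$, define

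$$\Phi(z)=P(z)g(\|z\|^2)/c_0,\qquad Y(x)=P(Wx),$$

$$Z(x)=q^{-1/2}\,\mathbf 1_{\mathcal A}\,\mathbb E_G\,\Phi\left(Wx+\sqrt{1-\|x\|^2}\,G\right).$$

Weighting the Gaussian measure by $|P|^2$ makes $\|z\|^2$ a Gamma$(n)$ variable. So the Hermite components of $\Phi$ are $P$ in degree $m$, and components of squared norm $e_i\|P\|^2$ in degrees $m+2i$. By (4), $\mathbb E\,\mathbf 1_{\mathcal A}\|P\|^2=q$ and $\mathbb E\|P\|^2=1$.

Since $P$ is harmonic, $Y(x)=\mathbb E_GP(Wx+\sqrt{1-\|x\|^2}\,G)$. If independent copies of $G$ are used at $x$ and $y$, the two arguments are standard Gaussian vectors with correlation $t$. Mehler's formula, applied conditionally on $P$, gives property 1 with $e_0=2-2\sqrt q\le\eta$.

*Step 4: the conditional variance.* Let $B=\int x^{\otimes m}\nu(dx)$. Given $W$, the variable $Y(\nu)$ is Gaussian with variance $V=\|W^{\otimes m}B\|^2/(r)_m$. On the finite-dimensional span of the support of $\nu$, Wick's formula gives

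$$\mathbb E\,(W^*W)^{\otimes l}=\sum_{\pi\in S_l}r^{\operatorname{cycles}(\pi)}\,\pi,$$

where $\pi$ permutes the tensor factors. The coefficients sum to $(r)_l$. Taking $l=m$ gives $\mathbb EV=\|B\|^2$, because $B$ is symmetric. Taking $l=2m$ and testing on $B\otimes B$ gives

$$\mathbb EV^2\le\frac{(r)_{2m}}{(r)_m^2}\|B\|^4\le e^{m^2/r}\|B\|^4\le(1+\eta)\|B\|^4.$$

This is property 2.

*Step 5: the height.* Fix $z\in\mathbb C^r$ and put $\sigma^2=1-\|x\|^2$. Let $\tilde z\in\mathbb C^n$ have the same norm as $z$, and let $\tilde G$ be standard Gaussian in $\mathbb C^n$. We use Bochner's identity

$$\mathbb E_G\,P(z+\sigma G)\,g(\|z+\sigma G\|^2)=P(z)\,\mathbb E\,g(\|\tilde z+\sigma\tilde G\|^2). \tag{6}$$

To verify it, replace $g(v)$ by $e^{-\beta v}$. Both sides then equal

$$P(z)(1+\beta\sigma^2)^{-n}\exp\left(-\beta\|z\|^2/(1+\beta\sigma^2)\right),$$

and uniqueness of Laplace transforms extends the identity to bounded $g$.

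Put $u=\|z\|/\sqrt n$ and $y=\|\tilde z+\sigma\tilde G\|/\sqrt n$. Let $y_0=(\mathbb Ey^2)^{1/2}=\sqrt{u^2+\sigma^2}$ and $w=|y_0-1|$. The variable $y$ is a $(2n)^{-1/2}$-Lipschitz function of a real standard Gaussian vector, so $|\mathbb Ey-y_0|\le(2n)^{-1/2}$. Since $m\Lambda\le\sqrt n$, Gaussian concentration gives $\mathbb Ee^{m\Lambda|y-y_0|}\le6$. Combining this with (5) and

$$1+\Lambda w\le(1+\Lambda|y-1|)(1+\Lambda|y-y_0|),$$

we obtain $\mathbb Eh(y)\le18(1+\Lambda w)^{-m}$.

On $\mathcal A$ we have $|P(z)|\le\sqrt{24rm}\,(n/r)^{m/2}u^m\le C\sqrt{rm}\,u^m$. Moreover,

$$u^2=y_0^2-1+\|x\|^2\le\|x\|^2+2w+w^2\le\min(1,\|x\|^2+1/\Lambda)\,(1+\Lambda w)^2.$$

The powers of $1+\Lambda w$ cancel in (6), leaving a bound independent of $z$. Since $c_0,q\ge1/2$ and $r\le Cm^6\Lambda^4/\eta$, property 3 follows. ∎

*b) Assembling the Blocks:* We now add the blocks and correct the covariance.

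*Lemma A.2:* Let $k(x,y)=\sum_ma_m\langle x,y\rangle^m$ on the unit ball of $\ell_2$, with $a_m\ge0$. Suppose the numbers $\eta_m\in(0,1]$ satisfy

$$a_{m+2i}\ge a_m\eta_m^i/(2i)!\qquad(m,i\ge1), \tag{7}$$

and that $\sum_m(m+1)^{7/2}\sqrt{a_m/\eta_m}<\infty$. Then for all $\Lambda\ge1$ and $\varepsilon\in(0,1)$ there is a basis with kernel $k$ that satisfies (1) with $\Gamma=\sqrt{\pi/2}+\varepsilon$, and

$$|\phi(x;\theta)|\le\frac{C\Lambda^2}\varepsilon\sum_m(m+1)^{7/2}\sqrt{\frac{a_m}{\eta_m}}\,\min\left(1,\|x\|^2+\frac1\Lambda\right)^{m/2}. \tag{8}$$

*Proof:* Fix $\delta\in(0,1)$. Take independent pairs $(Z_m,Y_m)$ from Lemma A.1 with $\eta=\delta\eta_m/2$, and denote their coefficients by $e_{m,i}$. By (7), $a_me_{m,i}\le(\delta/2)^ia_{m+2i}$ for $i\ge1$. Define recursively

$$b_j=a_j-\sum_{1\le i\le j/2}b_{j-2i}\,e_{j-2i,i}.$$

Induction gives $(1-\delta)a_j\le b_j\le a_j$. Put $\phi=\sum_m\sqrt{b_m}Z_m$ and $Y=\sum_m\sqrt{b_m}Y_m$. The first series converges uniformly, and the second converges in $L_2$ at each point.

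By the recursion, $\phi$ has kernel exactly $k$. The coefficient of $t^j$ in the covariance of $\phi-Y$ is $b_je_{j,0}+a_j-b_j\le2\delta a_j$. Hence

$$\mathbb E|\phi(\nu)-Y(\nu)|\le\sqrt{2\delta}\,\|\nu\|_k.$$

Given all the projections $W$, the variable $Y(\nu)$ is Gaussian with variance $V=\sum_mb_mV_m$. We have $\mathbb EV\ge(1-\delta)\|\nu\|_k^2$, and Minkowski's inequality gives $\mathbb EV^2\le(1+\delta)(\mathbb EV)^2$. By Hölder's inequality, $\mathbb E\sqrt V\ge(\mathbb EV)^{3/2}(\mathbb EV^2)^{-1/2}$. Therefore

$$\mathbb E|\phi(\nu)|\ge\left(\sqrt{\frac2\pi\cdot\frac{1-\delta}{1+\delta}}-\sqrt{2\delta}\right)\|\nu\|_k.$$

Take $\delta$ to be a small universal multiple of $\varepsilon^2$. This gives (1), and property 3 of Lemma A.1 gives (8). ∎

*c) Proof of Theorem 3.2:* Identify $x$ with $\iota(x)\in\ell_2$. Apply Lemma A.2 with

$$a_m=R^{2m}/m!,\qquad\eta_m=(1+m/R^2)^{-2},\qquad\Lambda=R^2.$$

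Condition (7) holds because $(m+2i)!/m!\le(2i)!\,(m+1)^{2i}$ and $R\ge1$. Call the resulting basis $\psi$, and put $\phi(x)=e^{-\|x\|^2/2}\psi(x/R)$. Its kernel is $e^{-\|x-y\|^2/2}$. The deterministic factor can be absorbed into $\nu$, so (1) persists and Proposition 3.1 gives (2).

Let $s=\|x\|^2+1\le2R^2$. By (8) and $m+1\le R^2(1+m/R^2)$,

$$|\phi(x)|\le\frac{CR^{11}}\varepsilon\sum_m\left(1+\frac m{R^2}\right)^{9/2}\sqrt{e^{-s}\frac{s^m}{m!}}.$$

Let $N$ be Poisson with mean $s$. By the Cauchy–Schwarz inequality the sum is at most

$$\Big(\sum_m(1+m/R^2)^{-2}\Big)^{1/2}\left(\mathbb E(1+N/R^2)^{11}\right)^{1/2}\le CR.\qquad∎$$

*d) Proof of Corollary 3.3:* For $u\in L_2(\mu)$ put $g_u(\theta)=\langle u,\phi(\cdot;\theta)\rangle$. Then $\|g_u\|_2^2=\langle u,Tu\rangle=\|Tu\|_{\mathscr H}^2$. As in Proposition 3.1, $\|g_u\|_2\le\kappa\,\mathbb E|g_u|$. Let

$$\Delta=\sup_{\langle u,(T+\lambda)u\rangle\le1}\Big(\mathbb E|g_u|-\frac1K\sum_j|g_u(\theta_j)|\Big)\ge0.$$

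Symmetrization and contraction [18] give $\mathbb E\Delta\le2\sqrt{d_\lambda/K}$. By Markov's inequality, $\Delta\le1/(2\kappa)$ with probability at least $1-\delta$. On that event, for $\|u\|\le1$ and $\|f\|_{\mathscr H}\le1$,

$$\frac{2\kappa}K\sum_j|g_u(\theta_j)|\ge2\|g_u\|_2-\left(\|g_u\|_2+\sqrt\lambda\right)\ge\langle u,f\rangle-\sqrt\lambda.$$

The left side is the support function of the convex set of admissible sums. Hence $f$ lies within $\sqrt\lambda$ of that set. ∎

*e) Proof of Proposition 3.4:* Write $\preceq$ for the positive semidefinite order. We have $A\ge1$, and the Schur product theorem gives $k^{2j+1}\preceq A^jk$. For $0<\delta\le1/2$ let $s=\sqrt{\delta/A}$. Following Krivine's idea of inverting the nonlinearity in advance, put $\tilde k=\operatorname{arcsinh}(sk)$. The nonlinear Taylor coefficients of arcsinh have modulus at most $1/6$, so

$$(1-\delta)k\preceq\tilde k/s\preceq(1+\delta)k.$$

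Let $G$ be a measurable centered Gaussian field with covariance $\tilde k$. Put $v=\operatorname{arcsinh}s$ and $\phi=e^{v/2}s^{-1/2}\sin G$. Since $\mathbb E\sin G(x)\sin G(y)=e^{-v}\sinh\tilde k(x,y)$, the kernel of $\phi$ is $k$.

The first Hermite component of $\phi$ is the Gaussian field $s^{-1/2}G$. The remainder has covariance $k-\tilde k/s\preceq\delta k$. Thus

$$\mathbb E|\phi(\nu)|\ge\left(\sqrt{2(1-\delta)/\pi}-\sqrt\delta\right)\|\nu\|_k.$$

Take $\delta$ to be a small multiple of $\varepsilon^2$. ∎

*f) Proof of Theorem 4.1:* Let $\omega$ be a standard Gaussian vector in $\mathbb R^d$, so that $\|\nu\|_k^2=\mathbb E|\hat\nu(\omega)|^2$.

For the upper bound, put $g_m(\omega)=\int(\omega'x)^m\nu(dx)$. Hypercontractivity [15] gives $\|g_m\|_4\le3^{m/2}\|g_m\|_2$, and then Hölder's inequality gives $\|g_m\|_2\le3^m\|g_m\|_1$. Use the basis $(u'x/R)^m$, where $u$ is uniform on the sphere and $m$ has probability proportional to $(3R)^m\mathbb E\|\omega\|^m/m!$. Then

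$$\|\nu\|_k\le\sum_m\frac{3^m}{m!}\|g_m\|_1=\mathbb Ee^{3R\|\omega\|}\cdot\mathbb E|\phi(\nu)|.$$

Since $\mathbb Ee^{3R\|\omega\|}\le e^{3R\sqrt d+9R^2/2}\le e^{8R\sqrt d}$, Proposition 3.1 gives the claim.

For the lower bound, fix a ridge basis. Let $m$ be the largest even integer not exceeding $R\sqrt d/3$, and let $b=\pi/(2\sqrt d)$. Write $s_m$ for the $m$th moment of a coordinate of a uniform unit vector. By averaging, there is a unit vector $y$ with $\mathbb E(u_\theta'y)^m\le s_m$. Consider

$$\chi(\omega)=\left(\omega'y\,\frac{\sin b\|\omega\|}{\|\omega\|}\right)^m.$$

The function $\sin(b\|\omega\|)/\|\omega\|$ is the Fourier transform of the wave propagator, which is supported in the ball of radius $b$. So $\chi$ is the transform of a real distribution supported in the ball of radius $mb<R$. Convolve this distribution with a smooth probability density of small support, to obtain a smooth signed measure $\nu$ on $X$.

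For a unit vector $u$ we have $\chi(tu)=(u'y)^m\sin^m(bt)$, and $\sin^m(bt)$ is the transform of a measure of total variation 1. The projection of $\nu$ onto $u$ therefore has total variation at most $(u'y)^m$. It follows that $\mathbb E|\phi(\nu)|\le s_m$.

Test with $f=\int k(\cdot,x)\nu(dx)$, as in Proposition 3.1, and let the support of the mollifier shrink to the origin. This gives

$$\sup_{\|f\|_{\mathscr H}\le1}\|f\|_p^2\ge\frac{\mathbb E\chi^2}{s_m^2}=\frac{s_{2m}}{s_m^2}\,\mathbb E\sin^{2m}(b\|\omega\|).$$

Because $m\le d/3$,

$$\frac{s_{2m}}{s_m^2}=\prod_{j=0}^{m/2-1}\frac{m+2j+1}{2j+1}\cdot\frac{d+2j}{d+m+2j}\ge\left(\frac32\right)^{m/2}.$$

Also $\sin^2(b\|\omega\|)\ge1-b^2(\|\omega\|-\sqrt d)^2$ and $\mathbb E(\|\omega\|-\sqrt d)^2\le2$. By Jensen's inequality and $d\ge10$,

$$\mathbb E\sin^{2m}(b\|\omega\|)\ge(1-5/d)^{d/3}\ge2^{-10/3}.$$

Substituting $m\ge R\sqrt d/3-2$ yields (3). ∎

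*g) Proof of Theorem 4.2:* Clearly 2 implies 1.

Assume 1, with height $M$. Expand $\phi=\sum_j\phi_j$ in spherical harmonics, and let $\beta_j=\mathbb E\|\phi_j\|_2^2$ under the uniform probability measure. The $\beta_j$ are the coefficients of $k$ in the Gegenbauer polynomials normalized to equal 1 at $t=1$. Each $t^l$ is a convex combination of those of degree at most $l$ [19]. Hence $\beta_1\ge a_1$ and $\beta_j\le\sum_{l\ge j}a_l$.

The harmonics of degree $j$ form a space of dimension $N_j\le(e(1+d/j))^j$, and $\|\phi_j\|_\infty\le\sqrt{N_j}\|\phi_j\|_2$. Fix $n\ge1$ and let $P=\sum_{j\le n}\phi_j$. Its spherical gradient satisfies $\mathbb E\|\nabla P\|_2^2\ge(d-1)\beta_1$. Bernstein's and Minkowski's inequalities give

$$\sqrt{(d-1)a_1}\le n\left(\mathbb E\|P\|_\infty^2\right)^{1/2}\le n\Big(M+\sum_{j>n}\sqrt{N_j\beta_j}\Big).$$

Choose $d=1+\lceil n^2(M+1)^2/a_1\rceil$. The last sum is then at least 1, so $N_j\beta_j\ge4^{-j}$ for some $j>n$. This gives $\sum_{l\ge j}a_l\ge(c/n)^j$, with $c\in(0,1]$ depending only on $M$ and $a_1$. Hence $a_l\ge(c/2n)^l$ for some $l>n$. By log-concavity,

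$$a_n\ge a_0^{1-n/l}a_l^{n/l}\ge a_0(c/2n)^n,$$

which proves 3.

Finally assume 3, with $c\le1$, and let $m\ge1$. For $j\le m$, log-concavity and $a_m\le1$ give

$$a_{m+j}/a_m\ge(a_{2m}/a_m)^{j/m}\ge(c/2m)^{2j}.$$

For $j\ge m$, we use $l^l\le e^ll!$, $(m+j)!\le2^{m+j}m!\,j!$ and $m!\le m^j$ to get

$$a_{m+j}/a_m\ge a_{m+j}\ge(c/2e)^{2j}m^{-j}/j!.$$

So (7) holds with $\eta_m=(c/2em)^4$, and we set $\eta_0=1$. A summable log-concave sequence decays geometrically, so the series in Lemma A.2 converges. That lemma with $\Lambda=1$, together with Proposition 3.1, gives 2. ∎
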